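\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KS}{\operatorname{KS}}
\newcommand{\prox}{\operatorname{prox}}

\title{\bf Fair Regression without Sample Splitting:\\
Sharp Dimension Thresholds for Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based fair regression is analyzed with one sample for fitting and another for ranking, but is often run with a single sample. We ask how much demographic parity this costs. We consider linear prediction from $d$ covariates and $n$ observations, with a general convex loss and a single-index design whose irrelevant directions are Gaussian. The added disparity has order $(d/n)^2$ under correct specification and $d/n$ otherwise, with explicit constants. Reusing the sample is therefore as good as having a second one when $d=o(n^{3/4})$ and $d=o(n^{1/2})$, respectively, and both thresholds are sharp. The results cover the squared, Huber, pinball, logistic and Poisson losses. For all of these except the pinball loss, a correction that requires no refitting extends the range to $d\le n^{1-c}$ for any $c>0$. The proofs rest on an exact finite-sample identity: the minimizer of a convex function over a Gaussian subspace of suitably randomized dimension has the same law as its minimizer over a random circular cone.
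\end{abstract}

\section{Introduction}\label{sec:intro}
Demographic parity asks that a prediction have the same distribution in every protected group. Feng, Wang, Wong and Zhang (2026) show that, for a wide class of losses, the best predictor with this property is a common increasing function of the within-group rank of a regression score. Their estimator fits the score in each group, converts it to a rank through an empirical distribution function, and then fits the common function.

Their theory takes the fitting sample and the ranking sample to be independent. Their experiments, as they point out, use one sample for both. The distinction matters because fitted values are pulled toward their own responses. A new individual is then ranked against scores that are not distributed like the individual's own, and the distortion is larger in smaller groups. One of their applications has 97 features and at most about 400 training observations in its smallest group. This leads to our question: \emph{how many covariates can be used before reusing the sample breaks demographic parity?}

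We make three contributions. First, we find the leading term of the disparity. Uniform convergence bounds it by $\sqrt{d/n}$, and each fitted value moves by about $d/n$. Under correct specification, however, the first-order effect cancels for every loss in our class, leaving a term of order $(d/n)^2$. This term overtakes the sampling error at $d\asymp n^{3/4}$. Under misspecification the cancellation fails and the threshold drops to $n^{1/2}$. Second, we show that a one-parameter correction removes the effect for $d\le n^{1-c}$, whether or not the model is correct. Third, we give an exact characterization of the fitted values of a convex M-estimator. It needs no smoothness or curvature, which is what allows us to treat quantile regression at precision $o(n^{-1/2})$.

\subsection{Related works}
The guarantees for transport-based post-processing in Chzhen et al.\ (2020), Fukuchi (2025), Feng et al.\ (2026) and Wang et al.\ (2026) all use a calibration sample independent of the fitted score. Single-sample guarantees, such as those of Agarwal et al.\ (2019), rely on uniform convergence, which has order $\sqrt{d/n}$ for linear scores. The closest classical result is that of Mammen (1996) on the empirical distribution of \emph{residuals}, where dimension matters from $d\asymp n^{1/2}$ onward. Bai et al.\ (2021) likewise find a coverage bias of order $d/n$ in quantile regression. Fitted values turn out to behave differently.

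The proximal description of fitted values is known asymptotically from El Karoui et al.\ (2013), Donoho and Montanari (2016) and Sur and Cand\`es (2019). Our circular cone is the feasible set of the auxiliary problem of Gordon (1988) and Thrampoulidis et al.\ (2015). That method compares optimal values through inequalities, and reaches the minimizer through curvature; see Miolane and Montanari (2021). The versions known to us do not resolve distribution functions at the scale needed here. Theorem~\ref{thm:exact} is instead an equality in law of minimizers. We have not seen it stated, although it follows quickly from the conic Steiner and Crofton formulas (McCoy and Tropp, 2014; Amelunxen et al., 2014). Amelunxen and B\"urgisser (2015) use related integral geometry to describe solutions of random conic programs.

The correction in Section~\ref{sec:method} is a form of approximate leave-one-out prediction (Rahnama Rad and Maleki, 2020; Yadlowsky et al., 2021; Bellec, 2022). Our contribution there is the uniform root-$n$ limit theorem.

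\section{Problem setup}\label{sec:setup}
Let $\mathcal D=\{(X_i,S_i,Y_i)\}_{i=1}^n$ be independent copies of $(X,S,Y)\in\R^d\times\{0,1\}\times\R$, where $d\ge2$ may grow with $n$. Write $r_s=\PP(S=s)\in(0,1)$, which is fixed, and let $n_s$ be the size of group $s$. The loss $\cL(q,y)$ is finite and convex in $q\in\R$, with right derivative $\psi(q,y)$.

We study the estimator of Feng et al.\ (2026) with a linear first step and a single sample. In group $s$, let $\widehat f(\cdot,s)$ minimize $\sum_{i:S_i=s}\cL(f(X_i),Y_i)$ over affine functions $f$. Ties are broken by the smallest sum of squared fitted values. Under our assumptions a minimizer exists with probability tending to one. Let $\widehat F_s$ be the empirical distribution function of the fitted values $\{\widehat f(X_i,s):S_i=s\}$, and set
\[
\widehat U(x,s)=\widehat F_s\circ\widehat f(x,s),\qquad
\widehat f_{\rm fair}=\widehat Q\circ\widehat U .
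\]
Here $\widehat Q$ is any nondecreasing function computed from $\mathcal D$, such as an isotonic or I-spline fit.

\begin{definition}[Disparity]
For a fitted predictor $f$ and an independent test point $(X,S)$, let
\[
\KS(f)=\sup_t\big|\PP\{f(X,S)\le t\mid \mathcal D,S=0\}-\PP\{f(X,S)\le t\mid \mathcal D,S=1\}\big|.
\]
\end{definition}

We always have $\KS(\widehat f_{\rm fair})\le\KS(\widehat U)$, with equality if $\widehat Q$ is strictly increasing. Let $G_s$ be the distribution function of $\widehat f(X,s)$ given $\mathcal D$ and $S=s$. The disparity is governed by $\widehat F_s-G_s$. If $\widehat F_s$ were computed from a second, independent sample of size $n$, then for continuous $G_s$ Donsker's theorem would give
\begin{equation}\label{eq:oracle}
\sqrt n\,\KS(\widehat U)\ \Rightarrow\ \|\mathbb B\|_\infty/\sqrt{r_0r_1},
\end{equation}
where $\mathbb B$ is a Brownian bridge on $[0,1]$. This is our benchmark.

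\begin{assumption}\label{as:design}
In each group, some invertible affine map takes $X$ to $(T,W)\in\R\times\R^{d-1}$, where $W\sim N(0,I_{d-1})$ is independent of $(T,Y)$. The law of $(T,Y)$ may depend on the group, but not on $n$ or $d$.
\end{assumption}

The map is unknown, and $T$ need not be Gaussian. The assumption covers Gaussian covariates with any nonsingular covariance when $Y$ depends on them through a linear index, as in the simulation of Feng et al.\ (2026).

\section{Characterization of the fitted values}\label{sec:char}
Consider a group of size $m$ and condition on its pairs $(T_i,Y_i)$. The vector of fitted values minimizes $\Lambda(q)=\sum_i\cL(q_i,Y_i)$ over $\cV+E_{d-1}$. Here $\cV\subset\R^m$ is spanned by $(1,\dots,1)$ and $(T_1,\dots,T_m)$, and $E_p$ denotes the span of $p$ independent standard Gaussian vectors. We compare $E_p$ with a set built from only one Gaussian vector $Z\sim N(0,I_m)$:
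\[
\cK_R=\{\sigma Z+u:\ \sigma\ge0,\ \|u\|\le\sigma R\},\qquad R>0.
\]
Let $\gamma_j$ be the $\chi^2_j$ density and $\Phi$ the standard normal distribution function. Define
\[
w_0(R)=1-\Phi(R),\qquad w_p(R)=\gamma_{p+1}(R^2)\quad(p\ge1).
\]

\begin{theorem}[Exact representation]\label{thm:exact}
Let $\Lambda:\R^m\to\R$ be any convex function and $\cV$ any proper linear subspace of $\R^m$. For a nonempty closed convex set $A$, let $q(A)$ be the minimizer of $\Lambda$ over $A$ with least norm, and put $q(A)=\infty$ if there is no minimizer. Then $\sum_pw_p(R)=1$, and for every Borel set $H\subset\R^m\cup\{\infty\}$,
\begin{equation}\label{eq:mixture}
\PP\{q(\cV+\cK_R)\in H\}=\sum_{p\ge0}w_p(R)\,\PP\{q(\cV+E_p)\in H\}.
\end{equation}
In particular, for every $p\ge1$,
\begin{equation}\label{eq:transfer}
\PP\{q(\cV+E_p)\in H\}\le\sqrt{4\pi p}\ \PP\{q(\cV+\cK_{\sqrt p})\in H\}.
\end{equation}
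\end{theorem}

The problem over $\cV+\cK_R$ is much simpler than the original one. In our setting its solution has coordinates
\begin{equation}\label{eq:form}
q_i=\xi_i-hg_i,\qquad \xi_i=T_i+a+bT_i+\sigma Z_i,\qquad g_i\in\partial_q\cL(q_i,Y_i),
\end{equation}
for four data-dependent scalars $a,b,\sigma,h$; see Lemma~\ref{lem:param}. The variable $\xi_i$ plays the part of an out-of-sample score, and $-hg_i$ is the pull of an observation on its own fit. An empirical process in $d+1$ parameters is thus replaced by one in four parameters.

\section{Correcting the ranks on the training sample}\label{sec:method}
Equation \eqref{eq:form} suggests adding the pull back before ranking. Suppose that $\psi$ has a derivative $\psi'$ in its first argument.

\textbf{Step 1: Estimation of the pull.} Put $D_i=\psi'(\widehat f(X_i,S_i),Y_i)$, and let $\widehat h_s\ge0$ solve
\begin{equation}\label{eq:hhat}
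\sum_{i:S_i=s}\frac{\widehat h_sD_i}{1+\widehat h_sD_i}=d .
\end{equation}
Set $\widehat h_s=0$ if there is no solution.

\textbf{Step 2: Ranking against corrected scores.} Let $\widetilde F_s$ be the empirical distribution function of
\[
\widehat f(X_i,s)+\widehat h_s\,\psi(\widehat f(X_i,s),Y_i),\qquad i:S_i=s,
\]
and use $\widetilde U(x,s)=\widetilde F_s\circ\widehat f(x,s)$ in place of $\widehat U$.

For the loss $(q-y)^2/2$ we get $\widehat h_s=d/(n_s-d)$. For the Huber loss the same formula holds, with $n_s$ replaced by the number of residuals in the quadratic region.

\section{Statistical theory}\label{sec:theory}
The following assumptions are imposed in each group. We drop the index $s$ where possible.

\begin{assumption}\label{as:smooth}
The pair $(T,Y)$ has a density $\rho(t,y)$ with respect to $dt\,\nu(dy)$, for a $\sigma$-finite measure $\nu$, and $\rho$ is $C^4$ in $t$. For each $q$, the function $\psi(\cdot,y)$ is continuous at $q$ for $\nu$-almost every $y$. There are a function $\ell\ge1$ and a constant $C$ such that $|\psi(q,y)|\le\ell(y)e^{C|q|}$ and $\|\partial_t^j\rho\|_A<\infty$ for all $A>0$ and $0\le j\le4$, where
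\[
\|\phi\|_A=\int\ell(y)^A\sup_t e^{A|t|}|\phi(t,y)|\,\nu(dy).
\]
\end{assumption}

\begin{assumption}\label{as:ident}
The function $(a,b)\mapsto\E[\cL(T+a+bT,Y)-\cL(T,Y)]$ has zero gradient and a positive definite Hessian $J$ at the origin. Moreover, $\omega:=\E\psi(T,Y)^2>0$.
\end{assumption}

Assumption~\ref{as:smooth} asks for a smooth distribution, and allows a nonsmooth loss. Assumption~\ref{as:ident} normalizes $T$ to be the best affine predictor. We write $\mu=J_{11}$. We call a group \emph{correctly specified} if $\E[\psi(T,Y)\mid T]=0$, which means that $T$ is also the best unrestricted predictor.

To state the bias, define
\[
c_j(t)=(-1)^j\!\int\psi(t,y)\,\partial_t^j\rho(t,y)\,\nu(dy)\quad(j=0,1,2),\qquad
c_3(t)=\int\psi(t,y)^2\,\partial_t\rho(t,y)\,\nu(dy),
\]
and set
\begin{equation}\label{eq:B}
B_1(t)=\frac{c_0(t)}{\mu},\qquad
B_2(t)=(a_0+b_0t)\,c_1(t)+\frac{\omega}{2\mu^3}\,c_2(t)+\frac{1}{2\mu^2}\,c_3(t).
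\end{equation}
The constants $a_0,b_0$ are determined, uniquely by Lemma~\ref{lem:pop}(iii), by
\begin{equation}\label{eq:moments}
\int B_2(t)\,dt=0,\qquad \int tB_2(t)\,dt=\frac{\omega}{2\mu^2}.
\end{equation}
Thus $B_1\equiv0$ exactly when the group is correctly specified, while $B_2$ is never identically zero. Let $F_s^*$, $Q_s^*$ and $F^*_{n,s}$ be the distribution function, quantile function and empirical distribution function of $T$ in group $s$.

\begin{theorem}[Expansion of the fitted distribution]\label{thm:expansion}
Suppose that Assumptions~\ref{as:design}--\ref{as:ident} hold and $d=o(n)$. Take $k=1$, or take $k=2$ if group $s$ is correctly specified. Then $\|G_s-F_s^*\|_\infty=o_p(1)$, and
\[
\Big\|\widehat F_s-G_s-(F^*_{n,s}-F^*_s)-(d/n_s)^kB_{k,s}\Big\|_\infty
=o_p\big(n^{-1/2}+(d/n)^k\big).
\]
\end{theorem}

Parity depends on the difference between the two biases at the same rank,
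\[
\Delta_k(u)=r_0^{-k}B_{k,0}(Q_0^*(u))-r_1^{-k}B_{k,1}(Q_1^*(u)),\qquad 0<u<1.
\]

\begin{theorem}[Disparity under sample reuse]\label{thm:ks}
Suppose that Assumptions~\ref{as:design}--\ref{as:ident} hold and $d=o(n)$. Take $k=1$, or take $k=2$ if both groups are correctly specified.
\begin{enumerate}[(i)]
\item If $\sqrt n\,(d/n)^k\to\theta\in[0,\infty)$, then
$\sqrt n\,\KS(\widehat U)\Rightarrow\big\|\mathbb B/\sqrt{r_0r_1}+\theta\Delta_k\big\|_\infty$.
\item If $\sqrt n\,(d/n)^k\to\infty$, then $(n/d)^k\,\KS(\widehat U)\to\|\Delta_k\|_\infty$ in probability.
\end{enumerate}
The same limits hold for $\KS(\widehat f_{\rm fair})$ if the longest interval on which $\widehat Q$ is constant has length $o_p(1)$.
\end{theorem}

\begin{remark}[Sharpness]
Suppose that $\Delta_k\not\equiv0$. For $k=2$ this holds, for instance, whenever $r_0\ne r_1$ and $(T,Y)$ has the same law in both groups. For $\theta>0$, the limit in (i) has a strictly larger mean than the limit in \eqref{eq:oracle}. Indeed, $\|x+z\|_\infty+\|x-z\|_\infty\ge2\max(\|x\|_\infty,\|z\|_\infty)$, and $\mathbb B$ is symmetric and lies in every ball around zero with positive probability. Hence \eqref{eq:oracle} holds if and only if $d=o(n^{3/4})$ when $k=2$, and if and only if $d=o(n^{1/2})$ when $k=1$.
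\end{remark}

We next compute the bias for the standard losses. Let $\rho_T$ be the density of $T$. In the examples, Assumption~\ref{as:smooth} holds if, say, $T$ and any additive noise are finite Gaussian mixtures.

\begin{example}[Squared, Huber and pinball losses]
Let $Y=T+\varepsilon$ with independent noise, let the loss depend only on $q-y$, and suppose that $\E\psi(0,\varepsilon)=0$. Differentiating
$\int\psi(t,y)^j\rho(u,y)\,dy=\rho_T(u)\,\E\psi(t-u,\varepsilon)^j$ in $u$ gives $c_1=\mu\rho_T$. Up to multiples of $\rho_T$, it also gives $c_2=-2\mu\rho_T'$ and $c_3=\omega\rho_T'$. Condition \eqref{eq:moments} removes all terms in $\rho_T$ and $t\rho_T$, so
\[
B_2=-\frac v2\,\rho_T',\qquad v=\frac{\omega}{\mu^2}.
\]
The loss enters only through its classical asymptotic variance $v$. This is $\operatorname{Var}(\varepsilon)$ for least squares. For the pinball loss at level $\tau$, with noise density $p_\varepsilon$, it is $\tau(1-\tau)/p_\varepsilon(0)^2$. If $T$ is Gaussian with variance $\varsigma_s^2$ in group $s$, and $n^{3/4}\ll d\ll n$, then
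\[
\KS(\widehat U)=\frac{d^2}{2\sqrt{2\pi e}}
\left|\frac{v_0}{\varsigma_0^2n_0^2}-\frac{v_1}{\varsigma_1^2n_1^2}\right|+o_p(d^2/n^2).
\]
When $v_0/\varsigma_0^2=v_1/\varsigma_1^2$, new members of the smaller group are over-represented among both the highest and the lowest ranks.
\end{example}

\begin{example}[Logistic and Poisson regression]
Let $\cL(q,y)=A(q)-yq$, and let $Y$ follow the corresponding exponential family with natural parameter $T$. Then $\mu=\omega=\E A''(T)$, $c_1=A''\rho_T$ and $c_2+c_3=-A''\rho_T'$. Therefore
\[
B_2(t)=A''(t)\big\{(a_0+b_0t)\rho_T(t)-\rho_T'(t)/(2\mu^2)\big\}.
\]
\end{example}

\begin{example}[Misspecified least squares]
For the loss $(q-y)^2/2$ we have $B_1(t)=\rho_T(t)\{t-\E(Y\mid T=t)\}$. A nonlinear increasing link leaves the population ranks correct, but it produces a bias of order $d/n$ when the sample is reused.
\end{example}

Finally, we turn to the corrected ranks.

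\begin{assumption}\label{as:second}
The function $\psi(\cdot,y)$ is locally absolutely continuous, with derivative $\psi'=\phi_1-\phi_2\ge0$. Each $\phi_j(\cdot,y)$ is nondecreasing and right-continuous, and $|\phi_j(q,y)|\le\ell(y)\{1+|\psi(q,y)|\}$.
\end{assumption}

This holds for the squared, Huber, logistic and Poisson losses, but not for the pinball loss.

\begin{theorem}[Disparity after correction]\label{thm:repair}
Suppose that Assumptions~\ref{as:design}--\ref{as:second} hold and $d\le n^{1-c}$ for some $c>0$. Whether or not the groups are correctly specified,
\[
\big\|\widetilde F_s-G_s-(F^*_{n,s}-F_s^*)\big\|_\infty=o_p(n^{-1/2}),\qquad
\sqrt n\,\KS(\widetilde U)\Rightarrow\|\mathbb B\|_\infty/\sqrt{r_0r_1}.
\]
\end{theorem}

\section{Discussion}
Our results justify running the two-step estimator on a single sample over a wide range of dimensions, and they identify where that range ends. They concern parity only, and we have not analyzed the risk of the fitted $\widehat Q$. Two further questions remain open.

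The first is whether the Gaussian part of Assumption~\ref{as:design} can be removed. Our proof needs it, but the cancellation appears more generally. Take correctly specified least squares with $N(0,v)$ noise and any fixed design. At a point of leverage $H<1$, the fitted value and the leave-one-out prediction are normal with the same mean. Their variances are $vH$ and $vH/(1-H)$, which differ by only $vH^2/(1-H)$.

The second is how to correct the ranks for the pinball loss. Theorems~\ref{thm:expansion} and~\ref{thm:ks} apply to it, but \eqref{eq:hhat} does not, so the pull $h$ must be estimated in another way.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Agarwal, A., Dud\'ik, M. and Wu, Z. S. (2019). Fair regression: Quantitative definitions and reduction-based algorithms. \emph{ICML}.
\item Amelunxen, D. and B\"urgisser, P. (2015). Intrinsic volumes of symmetric cones and applications in convex programming. \emph{Math. Program.} 149.
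\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. \emph{Inf. Inference} 3.
\item Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. \emph{NeurIPS}.
\item Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.
\item Chzhen, E., Denis, C., Hebiri, M., Oneto, L. and Pontil, M. (2020). Fair regression with Wasserstein barycenters. \emph{NeurIPS}.
\item Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{PNAS} 110.
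\item Feng, Y., Wang, W., Wong, R. K. W. and Zhang, X. (2026). Fair regression under demographic parity: A unified framework. arXiv:2601.10623.
\item Fukuchi, K. (2025). Meta optimality for demographic parity constrained regression via post-processing. arXiv:2506.13947.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.} 24.
\item McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51.
\item Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49.
\item Rahnama Rad, K. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B} 82.
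\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS} 116.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. \emph{COLT}.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, W., Zhang, X. and Wong, R. K. W. (2026). Fair regression under approximate demographic parity. arXiv:2610.25796.
\item Yadlowsky, S., Yun, T., McLean, C. and D'Amour, A. (2021). SLOE: A faster method for statistical inference in high-dimensional logistic regression. \emph{NeurIPS}.
\end{list}}

\appendix
\section{Appendix}
\subsection{Proof of the exact representation}
We use the following facts; see McCoy and Tropp (2014) and Amelunxen et al.\ (2014, Section~5). Let $\mathcal C\subset\R^N$ be a closed convex cone that is not a subspace. It has intrinsic volumes $v_0,\dots,v_N\ge0$, and those of even index and those of odd index each sum to $1/2$. Put $v_j=0$ for all other $j$. For $Z\sim N(0,I_N)$, $x>0$ and $1\le p<N$,
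\begin{align}
\PP\{\operatorname{dist}(Z,\mathcal C)^2\le x\}&=\sum_{j=0}^Nv_{N-j}\,\PP(\chi_j^2\le x),\label{eq:steiner}\\
\PP\{\mathcal C\cap E_p\ne\{0\}\}&=2\sum_{i\ge0}v_{N-p+1+2i}.\label{eq:crofton}
\end{align}
Formula \eqref{eq:crofton} also holds for $p\ge N$, since both sides then equal one.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Hitting probabilities.} For $j\ge0$, integration by parts gives
$\PP(\chi_j^2\le x)-\PP(\chi^2_{j+2}\le x)=2\gamma_{j+2}(x)$. Hence
\[
\PP(\chi_j^2\le R^2)=2\sum_{i\ge0}w_{j+1+2i}(R).
\]
Adding the cases $j=0$ and $j=1$ shows that $\sum_{p\ge1}w_p(R)=\Phi(R)$, so the weights sum to one. Substituting the display in \eqref{eq:steiner}, collecting the coefficient of each $w_p$ and using \eqref{eq:crofton}, we obtain
\begin{equation}\label{eq:hit}
\PP\{\operatorname{dist}(Z,\mathcal C)\le R\}=\sum_{p\ge0}w_p(R)\,\PP\{\mathcal C\cap E_p\ne\{0\}\}.
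\end{equation}

Let $A_1=\cV+\cK_R$, and let $A_2=\cV+E_P$, where $P$ is drawn independently with probabilities $w_p(R)$. Let $\Pi$ be the orthogonal projection onto $\cV^\perp$. Then $A_1$ is the preimage under $\Pi$ of the cone generated by the ball of radius $R$ around $\Pi Z$ in $\cV^\perp$. That cone is closed and convex if $\|\Pi Z\|>R$, and is all of $\cV^\perp$ if $\|\Pi Z\|<R$. Also, $\Pi E_p$ is the span of $p$ standard Gaussian vectors in $\cV^\perp$.

Let $K\subset\R^m$ be nonempty, compact and convex. If $0\in\Pi K$, then both $A_1$ and $A_2$ meet $K$. Otherwise $\Pi K$ generates a closed convex cone $\mathcal C$ that is not a subspace. Almost surely, $A_1$ meets $K$ exactly when $\operatorname{dist}(\Pi Z,\mathcal C)\le R$, and $A_2$ meets $K$ exactly when $\mathcal C\cap\Pi E_P\ne\{0\}$. By \eqref{eq:hit} in $\cV^\perp$, the two random sets meet $K$ with the same probability.

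\emph{Strongly convex $\Lambda$.} Taking $K$ to be a sublevel set shows that $\min_{A_1}\Lambda$ and $\min_{A_2}\Lambda$ have the same law. Both lie between $\min_{\R^m}\Lambda$ and $\Lambda(0)$, so they have the same finite mean. Let $\phi\in C_c^2(\R^m)$. For small $\delta>0$ the function $\Lambda+\delta\phi$ is strongly convex, so the same conclusion applies to it. If $q^\delta$ is its minimizer over $A_j$, then
\[
\phi(q^\delta)\le\frac{\min_{A_j}(\Lambda+\delta\phi)-\min_{A_j}\Lambda}{\delta}\le\phi(q(A_j)),
\]
and $q^\delta\to q(A_j)$ as $\delta\downarrow0$. Bounded convergence gives $\E\phi(q(A_1))=\E\phi(q(A_2))$, which proves \eqref{eq:mixture} in this case.

\emph{General $\Lambda$.} Apply the previous step to $\Lambda+\delta\|\cdot\|^2$. As $\delta\downarrow0$, every finite limit point of its minimizers over $A_j$ minimizes $\Lambda$ there. These minimizers also have norm at most $\|q(A_j)\|$. They therefore converge to $q(A_j)$ in $\R^m\cup\{\infty\}$, and \eqref{eq:mixture} follows.

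Finally, the Stirling bound $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$ at $x=p/2$ gives $w_p(\sqrt p)\ge(4\pi p)^{-1/2}$. Keeping one term of \eqref{eq:mixture} proves \eqref{eq:transfer}.
\end{proof}

\subsection{Technical details for Section~\ref{sec:theory}}
We condition on the group labels and fix one group. Write $m=n_s$, $p=d-1$, $\kappa=p/m\to0$, $F=F^*_s$ and $F_m=F_{n,s}^*$. Replacing $d/m$ by $\kappa$ changes the expansions by $O(1/m)$. Fix $\eta\in(0,1/6]$ and put $\lambda=m^{-1/2+\eta}$, so that $\lambda^2=o(m^{-1/2})$. Attach an independent $Z_i\sim N(0,1)$ to each observation, and let $\PP_m$ denote the average over the triples $(T_i,Y_i,Z_i)$.

For $h>0$, let $\prox_h(z,y)$ minimize $h\cL(q,y)+(q-z)^2/2$ over $q$, and let $\Psi_h=(z-\prox_h)/h$. Set $\prox_0(z,y)=z$ and $\Psi_0=\psi$. The optimality condition gives
\begin{equation}\label{eq:prox}
\prox_h(z,y)\le t\iff z\le t+h\psi(t,y).
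\end{equation}
We also use standard properties of the proximal map. We have $|\Psi_h|\le|\psi|$, and $\Psi_h\to\psi$ at continuity points as $h\downarrow0$. The displacement $h|\Psi_h(z,y)|$ is nondecreasing in $h$, and is at most the distance from $z$ to any minimizer of $\cL(\cdot,y)$.

Let $\cN$ be the set of $\vartheta=(a,b,\sigma,h)$ with $|a|,|b|,\sigma,h\in[0,\delta_0]$, where $\delta_0\le1/2$ is a small constant. Put $|\vartheta|=|a|+|b|+\sigma^2+h$, and define
\[
\xi=T+a+bT+\sigma Z,\quad \Psi=\Psi_h(\xi,Y),\quad
A_{t,\vartheta}=\{\xi-h\Psi\le t\},\quad G_\vartheta(t)=\PP(\xi\le t).
\]
Population quantities are always computed at fixed $\vartheta$, and then evaluated at a data-dependent value where needed. By Assumption~\ref{as:smooth} and dominated convergence, $c_0,\dots,c_3$ are continuous and decay faster than any polynomial.

\begin{lemma}\label{lem:pop}
The following hold uniformly in $t\in\R$ and $\vartheta\in\cN$.
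\begin{enumerate}[(i)]
\item $\PP(A_{t,\vartheta})-G_\vartheta(t)=h\Gamma_\vartheta(t)$, for a function satisfying
\[
\Gamma_\vartheta(t)=(1-b)c_0(t)+(a+bt)c_1(t)+\tfrac{\sigma^2}{2}c_2(t)+\tfrac h2c_3(t)
+O\big(|\vartheta|^2(1+|t|)^{-3}\big).
\]
\item $\int\Gamma_\vartheta\,dt=\E\Psi$ and $\int t\,\Gamma_\vartheta\,dt=\E[(\xi-h\Psi/2)\Psi]$.
\item $\int(1,t)\,c_0\,dt=0$ and $\int(1,t)^\top(1,t)\,c_1\,dt=J$.
\item As $|\vartheta|\to0$, $\E\Psi^2=\omega+o(1)$ and $\E[Z\Psi]=\sigma\{\mu+o(1)\}$.
\item $G_\vartheta(t)$ is Lipschitz in $(t,a,b,\sigma)$, and
$\PP(A_{t,\vartheta}\triangle\{T\le t\})\le C(|a|+|b|+\sigma+h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $(\xi,Y)$ is
$\rho_\vartheta(t,y)=(1+b)^{-1}\E\rho\{(t-a-\sigma Z)/(1+b),y\}$. Primes denote derivatives in $t$. Apply Taylor's theorem with a second-order remainder in $(a,b)$ and a remainder of order at most four in $\sigma Z$. The odd moments of $Z$ vanish and its exponential moments are finite. Assumption~\ref{as:smooth} therefore gives, for every $A$,
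\begin{equation}\label{eq:taylor}
\begin{gathered}
\big\|\rho_\vartheta-(1-b)\rho+(a+bt)\rho'-\tfrac{\sigma^2}2\rho''\big\|_A=O(|\vartheta|^2),\\
\|\rho'_\vartheta-\rho'\|_A=O(|\vartheta|),\qquad \|\rho_\vartheta''\|_A=O(1).
\end{gathered}
\end{equation}

(i) By \eqref{eq:prox}, the stated identity holds with
\[
\Gamma_\vartheta(t)=\int\psi(t,y)\int_0^1\rho_\vartheta\{t+xh\psi(t,y),y\}\,dx\,\nu(dy).
\]
If $z$ lies between $t$ and $t+h\psi(t,y)$, monotonicity gives $|\psi(t,y)|\le|\psi(z,y)|$, and hence $|t|\le|z|+|\psi(z,y)|$. Consequently, for some $A$,
\begin{equation}\label{eq:weight}
(1+|t|)^3\{1+|\psi(t,y)|\}^3\le C\ell(y)^Ae^{A|z|}.
\end{equation}
Expanding in $h$ and using \eqref{eq:weight} on the remainder yields
\[
\Gamma_\vartheta(t)=\int\psi\rho_\vartheta\,d\nu+\frac h2\int\psi^2\rho_\vartheta'\,d\nu+O\big(h^2(1+|t|)^{-3}\big).
\]
Now substitute \eqref{eq:taylor}.

(ii) For $h=0$ this is immediate. For $h>0$, the function $h\Gamma_\vartheta$ is the difference of the distribution functions of $\xi-h\Psi$ and $\xi$. Thus $h\int\Gamma_\vartheta=\E[h\Psi]$ and $2h\int t\,\Gamma_\vartheta=\E[\xi^2-(\xi-h\Psi)^2]$.

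(iii) Take $\sigma=h=0$. The gradient in Assumption~\ref{as:ident} is $(\E\Psi,\E[T\Psi])$. It vanishes at the origin, so its value and derivative there agree with those of $(\E\Psi,\E[\xi\Psi])$. Apply (i) and (ii).

(iv) We have $\E\Psi^2=\iint\Psi_h^2\rho_\vartheta$. Gaussian integration by parts gives $\E[Z\Psi]=-\sigma\iint\Psi_h\rho_\vartheta'$. By \eqref{eq:taylor} and dominated convergence, the two integrals tend to $\omega$ and $-\int c_1=-\mu$.

(v) Since $(1+|t|)\rho_T(t)$ is bounded, the partial derivatives of $F\{(t-a-\sigma Z)/(1+b)\}$ in $(t,a,b,\sigma)$ are bounded by $C(1+|Z|)$. This gives the Lipschitz property, and also $\PP(\{\xi\le t\}\triangle\{T\le t\})\le C(|a|+|b|+\sigma)$. Finally, \eqref{eq:prox} and \eqref{eq:weight} give $\PP(A_{t,\vartheta}\triangle\{\xi\le t\})\le Ch$.
\end{proof}

We choose $\delta_0$ so that $\E\Psi^2\ge\omega/2$ on $\cN$. Let $\mathcal T=m^{-1}\mathbb Z\cap[-m,m]$ and $L_m=\sqrt{\log m/m}$.

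\begin{lemma}\label{lem:event}
There is an event of probability $1-O(1/m)$ on which the following hold for all $\vartheta\in\cN$.
\begin{enumerate}[(i)]
\item For $f\in\{\Psi,T\Psi,Z\Psi,\Psi^2\}$, we have $|\PP_mf-\E f|\le\lambda$. A common envelope of these functions is at most $m^\eta$ at every sample point.
\item For all $t\in\mathcal T$,
\[
\big|\PP_m(A_{t,\vartheta})-\PP(A_{t,\vartheta})-F_m(t)+F(t)\big|
\le CL_m(|a|+|b|+\sigma+h)^{1/2}+CL_m^2.
\]
Each interval into which $\mathcal T$ divides $\R$ contains $O(\log m)$ of the $T_i$.
\item The least squares coefficients of $(Z_i)$ on $(1,T_i)$ are $O(L_m)$, and $\|\Pi Z\|^2=m\{1+O(L_m)\}$.
\item If $\sigma=0$, then $\cL(\cdot,Y_i)$ is differentiable at $\xi_i$ for all but at most two indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:prox}, $\Psi\ge x$ if and only if $\psi(\xi-hx,Y)\ge x$. Equivalently, $\xi-hx\ge\inf\{q:\psi(q,Y)\ge x\}$. This inequality is affine in $\vartheta$, so the functions $\Psi$ form a VC-subgraph class. All four classes therefore have polynomial uniform covering numbers. Their envelope $C\ell(Y)^2e^{C(|T|+|Z|)}$ has all moments. By van der Vaart and Wellner (1996, Theorem~2.14.1), every moment of $\sqrt m\sup|\PP_mf-\E f|$ is bounded in $m$. Markov's inequality gives both claims.

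(ii) For fixed $t$, \eqref{eq:prox} shows that $A_{t,\vartheta}$ is a half-space in $(T,Z,\psi(t,Y))$. Its two set differences with $\{T\le t\}$ thus range over classes of bounded VC dimension. For such a class, with probability at least $1-m^{-4}$, every member $A$ satisfies $|\PP_m(A)-\PP(A)|\le CL_m\PP(A)^{1/2}+CL_m^2$ (Boucheron et al., 2005, Theorem~5.1). Apply Lemma~\ref{lem:pop}(v) and a union bound over $\mathcal T$. Each interval has probability $O(1/m)$, so the last claim follows from a binomial tail bound.

(iii) The sample second-moment matrix of $(1,T_i)$ is well conditioned with probability $1-O(1/m)$, by Chebyshev's inequality. Now use Gaussian and $\chi^2$ tail bounds.

(iv) Given the responses, each $\cL(\cdot,Y_i)$ has countably many kinks. If three of the values $a+(1+b)T_i$ are kinks, then the corresponding triple of $T_i$ lies in one of countably many planes in $\R^3$. This has probability zero.
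\end{proof}

On this event, the $o(\cdot)$ and $O(\cdot)$ terms below are bounded by deterministic sequences of the stated order.

\begin{lemma}\label{lem:param}
On the event of Lemma~\ref{lem:event}, for large $m$, the vector $q^\circ=q(\cV+\cK_{\sqrt p})$ is finite. It satisfies $q^\circ_i=\prox_h(\xi_i,Y_i)$ for some $\vartheta\in\cN$ with
\begin{equation}\label{eq:rates}
\sigma=\frac{\sqrt{\kappa\omega}}{\mu}\{1+o(1)\}+O(\lambda),\quad
h=\frac\kappa\mu\{1+o(1)\}+O(\sqrt\kappa\lambda),\quad
|\vartheta|=O(\kappa+\lambda).
\end{equation}
Moreover, with $k$ as in Theorem~\ref{thm:expansion},
\begin{equation}\label{eq:bias}
\|h\Gamma_\vartheta-\kappa^kB_k\|_\infty=o(m^{-1/2}+\kappa^k).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Localization.} Let $M(a,b,\sigma)=\E[\cL(\xi,Y)-\cL(T,Y)]$, and let $M_m$ be its sample version. Jensen's inequality gives $M(a,b,\sigma)\ge M(a,b,0)$. By Lemma~\ref{lem:pop}(iv), $\partial_\sigma M(0,0,\sigma)>0$ for small $\sigma>0$. With Assumption~\ref{as:ident} and convexity, this shows that the origin is the unique minimizer of $M$ on $\{\sigma\ge0\}$.

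The problem over $\cV+\cK_{\sqrt p}$ amounts to minimizing the convex function
\[
\widetilde M_m(a,b,\sigma)=\min_{\|u\|\le\sigma\sqrt p}\frac1m\sum_i\{\cL(\xi_i+u_i,Y_i)-\cL(T_i,Y_i)\}.
\]
The subgradient inequality gives $0\le M_m-\widetilde M_m\le\sigma\{\kappa\,\PP_m\psi(\xi,Y)^2\}^{1/2}$. Integrating the bounds of Lemma~\ref{lem:event}(i) gives $|M_m-M|=O(\lambda)$ on $\cN$. Hence $\widetilde M_m\to M$ uniformly near the origin. By convexity, minimizers of $\widetilde M_m$ exist and all of them are $o(1)$.

\emph{Optimality conditions.} Write $q^\circ=\xi+u$ with $\|u\|\le\sigma\sqrt p$. There is a subgradient $g\in\partial\Lambda(q^\circ)$ that lies in the dual cone of $\cV+\cK_{\sqrt p}$ and is orthogonal to $q^\circ$. That is,
\[
g\perp\cV,\qquad \langle g,Z\rangle\ge\sqrt p\,\|g\|,\qquad
\sigma\langle g,Z\rangle+\langle g,u\rangle=0 .
\]
If $g\ne0$, these relations force equality in the Cauchy--Schwarz inequality, so
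\begin{equation}\label{eq:kkt}
u=-hg,\qquad h=\frac{\sigma\sqrt p}{\|g\|},\qquad
\sigma\big\{\langle g,Z\rangle-\sqrt p\,\|g\|\big\}=0 .
\end{equation}
In particular, $q_i^\circ=\prox_h(\xi_i,Y_i)$.

Fix $h_0\in(0,\delta_0]$. If $g=0$ or $h\ge h_0$, then $|u_i|\ge h_0|\Psi_{h_0}(\xi_i,Y_i)|$ for every $i$. This would give $\sigma^2\kappa\ge h_0^2(\omega/2-\lambda)$, which is false for large $m$. Thus $g\ne0$ and $h=o(1)$.

\emph{Rates.} If $\sigma>0$, then $h>0$ and $g_i=\Psi_h(\xi_i,Y_i)$. If $\sigma=0$, the same identity holds for all but two indices, which changes the averages below by $O(m^{\eta-1})=o(\lambda)$. Lemmas~\ref{lem:pop}(iv) and~\ref{lem:event}(i) now give $\|g\|^2/m=\omega+o(1)$ and
\[
\sigma\{\mu+o(1)\}+O(\lambda)=\langle g,Z\rangle/m\ge\sqrt{\kappa\|g\|^2/m},
\]
with equality unless $\sigma=0$. In either case the first two claims of \eqref{eq:rates} follow.

Next, $\sum_ig_i=0$ and $\langle g,\xi\rangle=h\|g\|^2$. By Lemma~\ref{lem:pop}(ii), we have $\int\Gamma_\vartheta=O(\lambda)$ and $\int t\,\Gamma_\vartheta=h\omega/2+o(h)+O(\lambda)$. Parts (i) and (iii) of that lemma turn these relations into
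\begin{equation}\label{eq:ab}
J\binom ab+\int\binom1t\Big\{\frac{\sigma^2}2c_2+\frac h2c_3\Big\}dt
=\binom{0}{h\omega/2}+o(h)+O(\lambda+|\vartheta|^2).
\end{equation}
Since $J$ is invertible and $|\vartheta|=o(1)$, we get $|\vartheta|=O(\kappa+\lambda)$.

\emph{Bias.} For $k=1$, Lemma~\ref{lem:pop}(i) gives $h\Gamma_\vartheta=\kappa B_1+o(\kappa)+O(\sqrt\kappa\lambda)$ uniformly in $t$.

For $k=2$ we have $c_0=0$. Comparing \eqref{eq:ab} with \eqref{eq:B} and \eqref{eq:moments} gives $(a,b)=\kappa\mu(a_0,b_0)+o(\kappa)+O(\lambda)$. Hence $\Gamma_\vartheta=\kappa\mu B_2+o(\kappa)+O(\lambda)$, and so $h\Gamma_\vartheta=\kappa^2B_2+o(\kappa^2)+O(\kappa\lambda+\lambda^2)$.

Finally, $\lambda^2=o(m^{-1/2})$ implies $\kappa^{k/2}\lambda=o(\kappa^k+m^{-1/2})$. This proves \eqref{eq:bias} in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Put $\alpha_m=m^{-1/2}+\kappa^k$ and $\zeta=\sqrt\kappa+\lambda$. We have $L_m\sqrt\zeta=o(\alpha_m)$. Indeed, $\zeta\log m\to0$ when $\kappa\le(\log m)^{-3}$, and $L_m=o(\kappa^2)$ otherwise. For $q\in\R^m$, let $\widehat F[q]$ be the empirical distribution function of its coordinates.

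\emph{The cone problem.} Work on the event of Lemma~\ref{lem:event}. Then $\widehat F[q^\circ](t)=\PP_m(A_{t,\vartheta})$. Lemmas~\ref{lem:pop}(i), \ref{lem:event}(ii) and~\ref{lem:param} give
\begin{equation}\label{eq:cone}
\widehat F[q^\circ]=G_\vartheta+F_m-F+\kappa^kB_k+o(\alpha_m)
\end{equation}
uniformly on $\mathcal T$. The left side is a distribution function. Each explicit term on the right oscillates by $o(\alpha_m)$ on every interval determined by $\mathcal T$, including the two unbounded ones. Hence \eqref{eq:cone} holds uniformly on $\R$.

To apply Theorem~\ref{thm:exact}, we must express \eqref{eq:cone} without reference to $Z$. Let $a[q],b[q]$ be the least squares coefficients of $(q_i-T_i)$ on $(1,T_i)$, and let $\sigma[q]=\|\Pi q\|/\sqrt{m-p}$. Let $G[q]$ be $G_\vartheta$ evaluated at these three values. Since $g\perp\cV$, \eqref{eq:kkt} gives $\|\Pi q^\circ\|^2=\sigma^2(\|\Pi Z\|^2-p)$. Lemma~\ref{lem:event}(iii) then shows that
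\[
(a[q^\circ],b[q^\circ],\sigma[q^\circ])=(a,b,\sigma)+O(\sigma L_m).
\]
Thus $\|G[q^\circ]-G_\vartheta\|_\infty=O(\zeta L_m)$. For a deterministic sequence $\epsilon_m\to0$, it follows that with probability $1-O(1/m)$ the vector $q=q^\circ$ is finite and satisfies
\begin{equation}\label{eq:good}
|a[q]|+|b[q]|+\sigma[q]\le C\zeta,\qquad
\big\|\widehat F[q]-G[q]-F_m+F-\kappa^kB_k\big\|_\infty\le\epsilon_m\alpha_m .
\end{equation}

\emph{Transfer.} Condition \eqref{eq:good} involves only $q$ and the $T_i$. Apply \eqref{eq:transfer} conditionally on the pairs $(T_i,Y_i)$, and then take expectations. With probability $1-O(\sqrt p/m)$, the actual fitted vector $\widehat q=q(\cV+E_p)$ is finite and satisfies \eqref{eq:good}.

\emph{The test distribution.} Write the fitted function as $T+\widehat a+\widehat bT+W^\top\widehat\beta$. Then $G_s$ equals $G_\vartheta$ at $(\widehat a,\widehat b,\|\widehat\beta\|)$. Let $\mathbf W$ be the $m\times p$ matrix with rows $W_i^\top$, and condition on the pairs $(T_i,Y_i)$.

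In the polar decomposition $\Pi\mathbf W=O\Sigma^{1/2}$, the matrix $\Sigma$ is standard Wishart with $m-2$ degrees of freedom and is independent of $O$. The vector $\widehat q$ is a function of $O$, and $\widehat\beta=\Sigma^{-1/2}O^\top\widehat q$. For fixed $x\ne0$, the ratio $\|x\|^2/(x^\top\Sigma^{-1}x)$ is $\chi^2_{m-p-1}$. Therefore $\|\widehat\beta\|=\sigma[\widehat q]\{1+O_p(m^{-1/2})\}$.

The difference $(a[\widehat q],b[\widehat q])-(\widehat a,\widehat b)$ consists of the least squares coefficients of $\mathbf W\widehat\beta$ on $(1,T_i)$. It is $O_p(\|\widehat\beta\|m^{-1/2})$, because $(I-\Pi)\mathbf W$ is independent of $\Pi\mathbf W$ and hence of $\widehat\beta$. Lemma~\ref{lem:pop}(v) now gives $\|G_s-G[\widehat q]\|_\infty=O_p(\zeta m^{-1/2})$ and $\|G_s-F\|_\infty=O_p(\zeta)$. Together with \eqref{eq:good}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ks}]
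Let $\alpha_n=n^{-1/2}+(d/n)^k$, and let $t_u=\inf\{t:\widehat F_s(t)>u\}$ for $u\in[0,1)$. With probability tending to one $G_s$ is continuous, and then
\[
H_s(u):=\PP(\widehat U\le u\mid\mathcal D,S=s)=G_s(t_u).
\]
Theorem~\ref{thm:expansion} implies that the largest jump of $\widehat F_s$ is $o_p(\alpha_n)$. Hence, uniformly in $u$, $\widehat F_s(t_u)=u+o_p(\alpha_n)$ and $F_s^*(t_u)=u+o_p(1)$.

Write $F^*_{n,s}-F_s^*=n_s^{-1/2}\,\mathbb U_s\circ F_s^*$. Given the labels, $\mathbb U_0$ and $\mathbb U_1$ are independent uniform empirical processes, which are asymptotically equicontinuous. The function $B_{k,s}$ is continuous, and it vanishes at infinity and on every interval where $F_s^*$ is constant. Thus $B_{k,s}\circ Q_s^*$ extends continuously to $[0,1]$, and $B_{k,s}=B_{k,s}\circ Q_s^*\circ F_s^*$. Evaluating Theorem~\ref{thm:expansion} at $t_u$ gives, uniformly in $u$,
\[
H_s(u)=u-n_s^{-1/2}\,\mathbb U_s(u)-(d/n_s)^kB_{k,s}(Q_s^*(u))+o_p(\alpha_n).
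\]
We have $\KS(\widehat U)=\|H_0-H_1\|_\infty$, $n_s/n\to r_s$ and $1/r_0+1/r_1=1/(r_0r_1)$. Donsker's theorem now gives (i) and (ii).

For the last claim, each sublevel set of $\widehat Q$ is an initial segment of $[0,1]$. The right endpoints of these segments are $o_p(1)$-dense in $[0,1]$. Since $(H_0-H_1)/\alpha_n$ is asymptotically equicontinuous, $\KS(\widehat f_{\rm fair})=\KS(\widehat U)+o_p(\alpha_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Choose $\eta<\min(c/4,1/6)$. The derivative of $\Psi$ in $\xi$ is, almost everywhere, $\Psi'=D/(1+hD)$ with $D=\psi'(\prox_h(\xi,Y),Y)$. For $j=1,2$, the inequality $\phi_j(\prox_h(\xi,Y),Y)\ge x$ is either trivial or equivalent to $\xi\ge t+h\psi(t,Y)$, with $t$ depending only on $(x,Y)$. This is affine in $\vartheta$, so we obtain two VC-subgraph classes. By Assumption~\ref{as:second} and $|\Psi_h|\le|\psi|$, their envelopes have all moments.

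The map $(D,h)\mapsto D/(1+hD)$ has partial derivatives bounded by $1$ and $D^2$, so the functions $\Psi'$ also have polynomial uniform covering numbers. We may therefore include $\Psi'$ in Lemma~\ref{lem:event}(i), and assume that $D\le m^\eta$ at every sample point. Integration by parts, as in Lemma~\ref{lem:pop}(iv), gives $\E[Z\Psi]=\sigma\E\Psi'$ and $\E\Psi'=\mu+o(1)$.

We first apply the correction to $q^\circ$. Now $g_i=\psi(q_i^\circ,Y_i)$. Put $D_i=\psi'(q_i^\circ,Y_i)$ and $N(x)=m^{-1}\sum_ixD_i/(1+xD_i)$. If $\sigma>0$, then $h/\sigma=O(\sqrt\kappa)$, and \eqref{eq:kkt} gives
\[
\kappa=\frac h\sigma\,\frac{\langle g,Z\rangle}m
=\frac h\sigma\{\sigma\,\PP_m\Psi'+O(\lambda)\}=N(h)+O(\sqrt\kappa\lambda).
\]
If $\sigma=0$, then $h=0$ and $\sqrt\kappa=O(\lambda)$, so again $\kappa=N(h)+O(\sqrt\kappa\lambda)$.

On $[0,m^{-\eta}]$ we have $N'\ge\frac14\PP_m\Psi'\ge\mu/8$ for large $m$. Both $h$ and $\sqrt\kappa\lambda$ are $o(m^{-\eta})$, and $1/m\le\sqrt\kappa\lambda$. The equation $N(\widehat h)=d/m$ therefore has a unique solution, and $|\widehat h-h|=O(\sqrt\kappa\lambda)$. The corrected scores are $q_i^\circ+\widehat hg_i=\xi_i+(\widehat h-h)g_i$. They differ from $\xi_i$ by at most
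\[
\delta_m=Cm^\eta\sqrt\kappa\lambda=O(m^{-1/2+2\eta-c/2})=o(m^{-1/2}).
\]
Their empirical distribution function thus lies between the two functions $t\mapsto\PP_m(A_{t,\vartheta_\pm})$, where $\vartheta_\pm=(a\pm\delta_m,b,\sigma,0)$. Here $\zeta\log m\to0$. By Lemmas~\ref{lem:pop}(v) and~\ref{lem:event}(ii), and the grid argument used for \eqref{eq:cone}, both functions equal $G[q^\circ]+F_m-F+o(m^{-1/2})$ uniformly.

The corrected scores are functions of the fitted vector and the responses. The last two steps of the proof of Theorem~\ref{thm:expansion} therefore apply unchanged and give the first claim. The proof of Theorem~\ref{thm:ks}, with the bias term removed, gives the second.
\end{proof}

\end{document}
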